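\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}_\alpha}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wh}{\widehat}

\title{Adversarially Robust Linear Regression:\\ the Sparse Minimax Rate and the Dense Minimax Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the minimizer of the adversarial risk can be estimated in Gaussian linear regression. For an $s$-sparse coefficient and an $\alpha$-bandable covariance matrix, Xing, Zhang and Cheng stated that the unknown covariance adds $n^{-2\alpha/(2\alpha+1)}$ to the minimax squared error. We prove that the correct term is $n^{-1}\min\{p,(sn)^{1/(2\alpha+2)},n^{1/(2\alpha+1)}\}$. For small $s$ this improves their upper bound by a power of $n$ and disproves their lower bound. One estimator attains the rate at all attack levels simultaneously, and it does not use $\alpha$. For the dense model we sharpen their rate to an exact asymptotic constant. We also find the minimax excess adversarial risk, whose rate changes at three attack levels. All results allow additional unlabeled data.
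\end{abstract}

\section{Introduction}

An accurate predictor may fail when an adversary moves its input slightly. Linear regression is a basic model in which the statistical cost of guarding against this can be computed. Xing, Zhang and Cheng \cite{XZC} showed that the best linear predictor $\theta^*$ under Euclidean attacks is a ridge shrinkage of the regression coefficient $\theta_0$. It therefore depends on the design covariance $\Sigma$. Their main results (Theorems 1 and 2, in the arXiv numbering used throughout) state that, at some attack level, the minimax squared error for $\theta^*$ is at least of order $p(\sigma^2+R^2)/n$ in a dense model and
\begin{equation}\label{old}
\frac{\sigma^2s\log(ep/s)}{n}+R^2n^{-\frac{2\alpha}{2\alpha+1}}
\end{equation}
in a sparse model. Here $\sigma^2$ is the noise variance and $\|\theta_0\|\le R$. They give corresponding upper bounds for a plug-in estimator.

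The last term of (\ref{old}) is the cost of estimating the whole of $\Sigma$ in spectral norm \cite{CZZ}. Yet $\theta^*$ depends on $\Sigma$ only through the vectors $\Sigma^j\theta_0$. We ask (1) whether sparsity of $\theta_0$ also lowers the cost of not knowing $\Sigma$, and (2) what the minimax risk is at a prescribed attack level.

The answers are organized as follows.
\begin{itemize}
\item Section \ref{sec:minimax} gives the exact asymptotic constant in the dense model. It then gives our main result, the minimax rate in the sparse model at every attack level. The bounds match with no logarithmic gap, and they show that (\ref{old}) is not a lower bound for small $s$.
\item Section \ref{sec:est} constructs the optimal estimator. It estimates the vectors $(I-\Sigma)^j\theta_0$ one after another, thresholding each matrix--vector product.
\item Section \ref{sec:prop} determines the minimax excess adversarial risk, and the amount of unlabeled data that removes the cost of not knowing $\Sigma$.
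\end{itemize}

The closest later work is that of Scetbon and Dohmatob \cite{SD}. Their two-stage estimator handles general attack norms. Its risk is within a factor of about $1.11$ of the optimum, plus terms that include the spectral-norm error of a covariance estimate. Trade-offs between standard and adversarial risk are studied in \cite{JSH,DS}, and the standard prediction error of adversarial training in \cite{XH,SVR}. Minimax results are known for robust Gaussian classification \cite{DWR} and nonparametric regression \cite{PY}. We know of no earlier improvement of the bounds in \cite{XZC} for $\theta^*$.

Our construction borrows several tools. Blocks that grow away from the diagonal were used by Cai and Yuan \cite{CY}. The penalty $j\log(eD/j)$ and its oracle inequality are due to Birg\'e and Massart \cite{BM}. Neumann series with independent samples in each factor appear in \cite{ABH}. Our bound on matrix powers follows the method behind the Wiener lemmas of \cite{Sun,GK}.

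{\bf Notation.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_\Sigma^2=x^\top\Sigma x$, and $[p]=\{1,\dots,p\}$. The restriction $x_A$ of a vector is padded with zeros when needed. Positive constants $c,C$ may change from line to line and depend only on the class parameters $m,M,\alpha$ below. In Theorems \ref{thm:dense}, \ref{thm:sparse} and \ref{thm:excess}, their proofs and their consequences, constants may also depend on the fixed attack level $\delta$. The symbol $\asymp$ denotes equality up to such constants.

\section{Properties of the Robust Minimizer}\label{sec:pop}

Let $p\ge2$ and
\[
y=x^\top\theta_0+\epsilon,\qquad x\sim N(0,\Sigma),\quad \epsilon\sim N(0,\sigma^2)\ \text{independent},\quad \sigma\ge0.
\]
We observe $n$ independent pairs $(x,y)$ and $n_1\ge0$ further copies of $x$. Put $N=n+n_1$. With $c_0=\sqrt{2/\pi}$, the adversarial risk of \cite{XZC} is
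\[
R_0(\theta,\delta)=\E\max_{\|x^*-x\|\le\delta}(\theta^\top x^*-\theta_0^\top x)^2=\Phi(a,b):=a^2+2c_0\delta ab+\delta^2b^2,
\]
where $a=\|\theta-\theta_0\|_\Sigma$ and $b=\|\theta\|$. Since $\Phi=c_0(a+\delta b)^2+(1-c_0)(a^2+\delta^2b^2)$, the risk is strongly convex. Its minimizer $\theta^*=\theta^*(\delta)$ satisfies
\begin{equation}\label{strong}
\mathcal E(\theta):=R_0(\theta,\delta)-R_0(\theta^*,\delta)\ge(1-c_0)\|\theta-\theta^*\|_\Sigma^2 .
\end{equation}

Rescaling $x$, $\theta$ and $\delta$ lets us take the upper eigenvalue bound to be one. Fix $m\in(0,1)$ and $M,\alpha>0$. The covariance classes of \cite{XZC} are then
\[
\mathcal S=\{\Sigma:mI\preceq\Sigma\preceq I\},\qquad
\F=\Big\{\Sigma\in\mathcal S:\max_j\sum_{i:|i-j|>k}|\Sigma_{ij}|\le Mk^{-\alpha},\ k=1,2,\dots\Big\}.
\]

For $r\in[0,1]$ and $\theta_0\ne0$, define
\[
G_r=((1-r)I+r\Sigma)^{-1},\qquad u_r=G_r\theta_0,\qquad w_r=\Sigma u_r,\qquad H_r=\|w_r\|/\|u_r\|_\Sigma ,
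\]
so that $rw_r+(1-r)u_r=\theta_0$. For $h>0$, define
\[
P(h)=1-\frac{c_0\delta}{h},\qquad Q(h)=\delta(\delta-c_0h),\qquad \tau_\delta(h)=\frac{P(h)_+}{P(h)_++Q(h)_+}.
\]
The next result restates the ridge representation of \cite[Proposition 1]{XZC}, with ridge parameter $(1-r)/r$. It adds a stability bound that remains valid when $\theta^*$ is $0$ or $\theta_0$.

\begin{proposition}\label{prop:fixed}
The function $\tau_\delta$ is nondecreasing, and it is Lipschitz on compact subsets of $(0,\infty)$ uniformly in $\delta\ge0$. For $\Sigma\succ0$ and $\theta_0\neq0$, we have $H_r^2\in[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$. The equation $r=\tau_\delta(H_r)$ has a unique solution $r^*$, and $\theta^*=r^*w_{r^*}$. Moreover,
\begin{equation}\label{slope}
|r-r^*|\le|r-\tau_\delta(H_r)|\qquad\text{for all }r\in[0,1].
\end{equation}
\end{proposition}

Set $\delta_-=c_0\sqrt m$ and $\delta_+=1/c_0$. Throughout $\mathcal S$, Proposition \ref{prop:fixed} gives $\theta^*=\theta_0$ for $\delta\le\delta_-$ and $\theta^*=0$ for $\delta\ge\delta_+$.

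The vector $\theta^*$ is generally not sparse, and \cite{XZC} asks what sparsity it inherits from $\theta_0$. It inherits the $\ell_1$ norm and, approximately, the support. Write $B=I-\Sigma$ and $\gamma=1-m$, so that $\|B\|\le\gamma$.

\begin{proposition}\label{prop:powers}
If $\Sigma\in\F$, then $\sum_{j\ge0}\|B^j\theta_0\|_1\le C\|\theta_0\|_1$. For all $\delta\ge0$ and $k\ge0$,
\[
\sum_{i:\ \mathrm{dist}(i,\,\mathrm{supp}\,\theta_0)\ge k}|\theta_i^*(\delta)|\le C(1+k)^{-\alpha}\|\theta_0\|_1 .
\]
\end{proposition}

Both propositions are proved in Appendix \ref{app:pop}.

\section{Minimax Risk}\label{sec:minimax}

We treat the dense model first and the sparse model second. Infima are over all estimators.

\begin{theorem}[Dense model]\label{thm:dense}
Fix $\delta\in(\delta_-,\delta_+)$. Suppose that $p\to\infty$, $p/n\to0$ and $\sigma^2p/(nR^2)\to0$. Then
\[
\inf_{\wh\theta}\ \sup_{\Sigma\in\mathcal S,\ R/2\le\|\theta_0\|\le R}\E\|\wh\theta-\theta^*\|^2=(1+o(1))V,
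\]
where, with $r=\tau_\delta(h)$,
\[
V=p\max_{d\in[m,1],\ h\in[\sqrt m,1]}\ \frac{r^2d}{(1-r+rd)^2}\left\{\frac{\sigma^2}{n}+\frac{(1-r)^2h^2}{(1-r+rh^2)^2}\,\frac{R^2}{N}\right\}.
\]
The plug-in estimator of \cite{XZC}, based on least squares and the sample covariance matrix, attains this value.
\end{theorem}

Theorem 1 of \cite{XZC} gives the order of this risk at an unspecified $\delta$, assuming $p\log^2n/n\to0$.

For the sparse model, let $\Theta_s=\{\theta:\|\theta\|_0\le s,\ \|\theta\|\le R\}$ and
\[
\psi^2=R^2\wedge\frac{\sigma^2s\log(ep/s)}{n},\qquad
k_*=\min\Big\{p,\ (sN)^{\frac1{2\alpha+2}},\ N^{\frac1{2\alpha+1}}\Big\},\qquad \rho=\frac{k_*}{N}.
\]

\begin{theorem}[Sparse model]\label{thm:sparse}
Let $1\le s\le p$ and $n\ge12s\log(ep/s)$. For all $R>0$, $\sigma\ge0$ and $N\ge n$,
\[
\inf_{\wh\theta}\ \sup_{\Sigma\in\F,\ \theta_0\in\Theta_s}\E\|\wh\theta-\theta^*(\delta)\|^2\asymp
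\begin{cases}
\psi^2,&0\le\delta\le\delta_-,\\
\psi^2+R^2\rho,&\delta_-<\delta<\delta_+,\\
0,&\delta\ge\delta_+.
\end{cases}
\]
The constant in the upper bound does not depend on $\delta$. The same statement holds over $\mathcal S$ with $k_*$ replaced by $p\wedge N$.
\end{theorem}

The proofs are in Appendix \ref{app:minimax}.

To compare with (\ref{old}), take $N=n=p$, $\sigma=R=1$ and $s$ fixed. The minimax rate is then $n^{-(2\alpha+1)/(2\alpha+2)}$. For $\alpha=0.2$, the value simulated in \cite{XZC}, this is $n^{-7/12}$, whereas (\ref{old}) is $n^{-2/7}$. As $s$ grows, $\rho$ moves from the normalized Frobenius rate of \cite{CZZ} to the spectral rate. It reaches the latter at $s=N^{1/(2\alpha+1)}$. From that point on, Theorem \ref{thm:sparse} proves the covariance term claimed in \cite{XZC}.

\begin{remark}
Our upper bound is uniform in $\delta$, so it contradicts Theorem 2 of \cite{XZC} and the sparse part of their Theorem 6. Their proof compares $I$ with $I+D$ at $\theta_0=e_1$, where the first $k$ entries of the first row and column of $D$ equal $a$. It evaluates $\theta_0^\top D\theta_0$ as $(2k-1)a$, but the value is $a$. For their choice of $k$ and $a$, $\|D\|^2\asymp ka^2=1/n$, so the two matrices are too close to give (\ref{old}).
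\end{remark}

\section{An Adaptive Two-stage Estimator}\label{sec:est}

\subsection{Construction}

The first stage computes any pilot estimate $v$ of $\theta_0$ from $\lfloor n/2\rfloor$ labeled pairs. The second stage uses only $v$, the eigenvalue bounds, and the other $N'=N-\lfloor n/2\rfloor$ covariates. It has three steps.

\paragraph{Thresholded products.} For each level $k=1,2,4,\dots$, cut $[p]$ into consecutive intervals of length $k$, the last possibly shorter. For such an interval $I$, let $I^+$ be its union with the adjacent intervals of the same level. Let $I'$ be the interval of level $2k$ containing $I$. Put
\[
T=(I')^+\quad\text{if }k=1,\qquad T=(I')^+\setminus I^+\quad\text{if }k\ge2.
\]
As $k$ and $I$ vary, the rectangles $T\times I$ partition $[p]^2$, and $|T|\le6k$.

Let $\pi_k(j)=j\log(6ek/j)$ and $\pi_k(0)=0$. Given an $\ell\times p$ matrix $X$ of covariates and $z\in\mathbb R^p$, compute for each rectangle
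\[
g=X_Iz_I,\qquad Y=\frac{X_T^\top g}{\ell},\qquad \nu=\frac{\|g\|}{\ell},\qquad
\wh A\in\arg\max_{A\subseteq T}\big\{\|Y_A\|^2-48\nu^2\pi_k(|A|)\big\}.
\]
Here $X_I$ consists of the columns in $I$. The set $\wh A$ is found by sorting. Our estimate $\wh\Sigma[z]$ of $\Sigma z$ is the sum of the vectors $Y_{\wh A}$ over all rectangles. It is nonlinear in $z$.

\paragraph{Powers.} Let $\ell_j=\lfloor N'/((j+1)(j+2))\rfloor$, and let $J$ be the first index with $\ell_J=0$. Take disjoint batches of sizes $\ell_0,\dots,\ell_{J-1}$, and compute $\wh\Sigma_j[\cdot]$ from batch $j$. Define
\[
\wh z_0=v,\qquad \wh z_{j+1}=\mathrm{proj}_{j+1}\big(\wh z_j-\wh\Sigma_j[\wh z_j]\big)\quad(j<J),\qquad \wh z_j=0\quad(j>J),
\]
where $\mathrm{proj}_j$ projects onto the centered ball of radius $\gamma^j\|v\|$.

\paragraph{Shrinkage.} Since $u_r=\sum_jr^jB^j\theta_0$, set
\[
\wh u_r=\sum_{j\ge0}r^j\wh z_j,\qquad \wh w_r=\sum_{j\ge0}r^j(\wh z_j-\wh z_{j+1}).
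\]
These satisfy $r\wh w_r+(1-r)\wh u_r=v$. Let $\wh H_r^2$ be the point of $[m,1]$ nearest to
\[
\frac{\|\wh w_r\|^2}{\max\{\wh u_r^\top\wh w_r,\ m\|v\|^2/2\}},
\]
with $\wh H_r=1$ if $v=0$. By continuity, the equation $r=\tau_\delta(\wh H_r)$ has a smallest solution $\wh r\in[0,1]$. The estimator is
\[
\wh\theta(\delta)=\wh r\,\wh w_{\wh r}.
\]
It equals $v$ for $\delta\le\delta_-$ and $0$ for $\delta\ge\delta_+$.

\subsection{Convergence rate}

The key estimate concerns a single product.

\begin{proposition}\label{prop:product}
For $\Sigma\in\F$, fixed $z,z'\in\mathbb R^p$ and every real $K\ge1$,
\[
\E\|\wh\Sigma[z]-\Sigma z\|^2\le C\left\{\frac K\ell\|z\|^2+K^{-2\alpha-1}\|z'\|_1^2+K^{-2\alpha}\|z-z'\|^2\right\}.
\]
For every $\Sigma\in\mathcal S$, the left side is at most $Cp\|z\|^2/\ell$.
\end{proposition}

The free vector $z'$ allows this bound to be iterated. The iterate $\wh z_j$ need not be sparse. It is enough that it be close to $B^j\theta_0$, whose $\ell_1$ norm is controlled by Proposition \ref{prop:powers}.

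\begin{theorem}\label{thm:upper}
Let $\Sigma\in\F$, $s\ge1$ and $\|\theta_0\|_1\le\sqrt s\,\|\theta_0\|$. For any pilot $v$,
\[
\E\sup_{\delta\ge0}\|\wh\theta(\delta)-\theta^*(\delta)\|^2\le C\big\{\E\|v-\theta_0\|^2+\rho\|\theta_0\|^2\big\}.
\]
For $\Sigma\in\mathcal S$, the same bound holds with $\rho=1\wedge(p/N)$.
\end{theorem}

Both results are proved in Appendix \ref{app:est}. The second stage uses none of $\alpha,M,s,\sigma,R$, and its contribution to the error has no $\log p$ term. The pilot may be the Lasso, for instance. For Theorem \ref{thm:sparse} we use best subset selection, whose expected error has the right order even as $\sigma\to0$.

\begin{example}[The tapered plug-in estimator]
The gain cannot be obtained from a better analysis of the estimator in \cite{XZC}. Let $\Sigma=dI$ with $\beta=\tau_\delta(\sqrt d)\in(0,1)$, and let $\theta_0=e_1$ be known. Then $\theta^*=\beta e_1$. Let $S$ be the tapering estimator of \cite{CZZ} with bandwidth $k\asymp N^{1/(2\alpha+1)}$, where $k\le p$ and $\log p=o(N)$. By Proposition \ref{prop:fixed}, the plug-in estimator $\widetilde\theta$ satisfies
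\[
((1-r)I+rS)(\widetilde\theta-\theta^*)=r(1-\beta)Se_1-(1-r)\beta e_1 .
\]
Here $r\to\beta$ in probability, because $\|S-\Sigma\|\to0$. With probability tending to one, it follows that $\|\widetilde\theta-\theta^*\|^2\gtrsim\sum_{i\ge2}S_{i1}^2\gtrsim k/N\asymp N^{-2\alpha/(2\alpha+1)}$.
\end{example}

\section{Further Properties}\label{sec:prop}

\subsection{Excess adversarial risk}

Theorem 3 of \cite{XZC} bounds the excess risk of a plug-in estimator by a multiple of $R\|v-\theta_0\|+R^2\|S-\Sigma\|^{1/2}$, where $S$ is the covariance estimate. The optimal rate is as follows.

\begin{theorem}\label{thm:excess}
Under the conditions of Theorem \ref{thm:sparse}, with $s\ge2$,
\[
\inf_{\wh\theta}\ \sup_{\Sigma\in\F,\ \theta_0\in\Theta_s}\E\,\mathcal E(\wh\theta)\asymp
\begin{cases}
R\psi,&0<\delta\le\delta_-,\\
R\psi+R^2\rho,&\delta_-<\delta<c_0,\\
R^{2/3}\psi^{4/3}+R^2\rho,&\delta=c_0,\\
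\psi^2+R^2\rho,&c_0<\delta<\delta_+.
\end{cases}
\]
\end{theorem}

The proof is in Appendix \ref{app:est}. Weak attacks give the slow term $R\psi$ because the minimizer can lie at the corner of the risk at $\theta_0$. The estimator of Section \ref{sec:est} attains these rates, with $\wh r$ capped at $1-(\psi/R)^{2/3}$ when $\delta=c_0$.

\subsection{How much unlabeled data is needed}

Solving $R^2\rho\lesssim\psi^2$ for $N$ gives the following consequence of Theorem \ref{thm:sparse}.

\begin{corollary}
Let $\delta\in(\delta_-,\delta_+)$, $\sigma>0$ and $L=R^2/\psi^2$. Under the conditions of Theorem \ref{thm:sparse}, $\theta^*$ can be estimated over $\F\times\Theta_s$ at the standard rate $\psi^2$ if and only if
\[
N\gtrsim\min\Big\{pL,\ s^{\frac1{2\alpha+1}}L^{\frac{2\alpha+2}{2\alpha+1}},\ L^{\frac{2\alpha+1}{2\alpha}}\Big\}.
\]
\end{corollary}

\section{Conclusions and Open Problems}

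Sparsity of $\theta_0$ lowers both the cost of estimating $\theta_0$ and the cost of not knowing $\Sigma$. Thresholding the products that define $\theta^*$ captures the second gain in full.

Two questions remain open. Our lower bounds treat $\delta$ as fixed, so they do not describe the transitions as $\delta$ approaches $\delta_-$, $c_0$ or $\delta_+$ with $n$. We also rely on Gaussian design, both for the formula for $R_0$ and for the analysis of the thresholds.

\appendix

\section{Proofs for Section \ref{sec:pop}}\label{app:pop}

\subsection{Proposition \ref{prop:fixed}}

\begin{proof}
Since $P$ is nondecreasing and $Q$ is nonincreasing, $\tau_\delta$ is nondecreasing. Let $h\in[h_0,h_1]$. If $\delta\le h$ then $P(h)\ge1-c_0$, and otherwise $Q(h)\ge(1-c_0)h_0^2$. So the denominator of $\tau_\delta$ is bounded below. Also $\tau_\delta(h)=0$ for $\delta\ge h_1/c_0$. The uniform Lipschitz property follows.

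Let $d_i$ be the eigenvalues of $\Sigma$, and let $\beta_i$ be the coordinates of $\theta_0$ in an orthonormal eigenbasis. Then $H_r^2$ is the mean of $d_i$ under weights proportional to $d_i\beta_i^2/(1-r+rd_i)^2$. Its derivative in $r$ is the covariance, under these weights, of $d_i$ and $2(1-d_i)/(1-r+rd_i)$. The latter decreases in $d_i$, so $H_r$ is nonincreasing. Thus $r-\tau_\delta(H_r)$ is continuous and has slope at least one. It is nonpositive at $0$ and nonnegative at $1$. This gives a unique zero $r^*$ and (\ref{slope}).

Write $u,w,H$ for the values at $r^*$. By Cauchy--Schwarz,
\begin{equation}\label{minor}
\bar a(\theta):=\frac{w^\top(\theta_0-\theta)}{\|u\|_\Sigma}\le a(\theta),\qquad
\bar b(\theta):=\frac{w^\top\theta}{\|w\|}\le b(\theta).
\end{equation}
Both are equalities at $\vartheta=r^*w$, where $a=(1-r^*)\|u\|_\Sigma$ and $b=r^*\|w\|$. Let $\Phi_a,\Phi_b\ge0$ be the partial derivatives of the convex function $\Phi$ at this point. Then
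\begin{equation}\label{grad}
\Phi_a\nabla\bar a+\Phi_b\nabla\bar b=2g_*w,\qquad g_*=r^*Q(H)-(1-r^*)P(H),
\end{equation}
is a subgradient of $R_0$ at $\vartheta$. Since $r^*=\tau_\delta(H)$, we have $g_*=0$ except in two cases:
\begin{equation}\label{cases}
\text{(I)}\ \ r^*=0,\ g_*=-P(H)>0;\qquad\qquad \text{(II)}\ \ r^*=1,\ g_*=Q(H)<0.
\end{equation}
In case (I), $\vartheta=0$, so $\kappa\nabla\bar b$ is a subgradient of $b$ for every $\kappa\in[0,1]$. The two summands in (\ref{grad}) point in opposite directions and the second is longer. Multiplying it by a suitable $\kappa$ makes the sum zero. Case (II) is the same with $a$ and $b$ exchanged. Hence zero is always a subgradient, and $\vartheta=\theta^*$.
\end{proof}

\subsection{Proposition \ref{prop:powers}}

\begin{proof}
For real $k\ge0$, let
\[
t_k(A)=\max_j\sum_{i:|i-j|\ge k}|A_{ij}|,\qquad |A|_\alpha=\sup_{k\ge0}(1+k)^\alpha t_k(A).
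\]
We have $t_0(B)\le3+M$, and $t_k(B)\le M(k/2)^{-\alpha}$ for $k\ge2$. So $|B|_\alpha\le C$. The triangle inequality on indices gives $t_k(AA')\le t_{k/2}(A)t_0(A')+t_0(A)t_{k/2}(A')$. Therefore
\begin{equation}\label{leib}
|AA'|_\alpha\le2^\alpha\{|A|_\alpha t_0(A')+t_0(A)|A'|_\alpha\}.
\end{equation}
Cauchy--Schwarz within each column gives $t_0(A)\le\sqrt{3k}\,\|A\|+k^{-\alpha}|A|_\alpha$ for $k\ge1$.

Put $A_j=(B/\gamma)^j$, $f_j=1\vee|A_j|_\alpha$ and $\beta=1/(2\alpha+1)<1$. Since $\|A_j\|\le1$, the choice $k=f_j^{2\beta}$ gives $t_0(A_j)\le3f_j^\beta$. By (\ref{leib}), $F_l=\max_{1\le j\le2^l}f_j$ satisfies $F_{l+1}\le CF_l^{1+\beta}$. Thus $\log F_l\le C(1+\beta)^l$ and $f_j\le\exp(Cj^{\log_2(1+\beta)})$. As $\log_2(1+\beta)<1$,
\[
\sum_{j\ge0}|B^j|_\alpha\le\sum_{j\ge0}\gamma^jf_j\le C.
\]
The first claim follows because $t_0$ is the $\ell_1$ operator norm. The second follows from $\theta^*=\theta_0-(1-r^*)\sum_j(r^*)^jB^j\theta_0$ and the definition of $t_k$.
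\end{proof}

\section{Proofs for Section \ref{sec:minimax}}\label{app:minimax}

For $\delta\in(\delta_-,\delta_+)$, the intervals $(c_0\delta,\delta/c_0)$ and $(\sqrt m,1)$ intersect. Hence
\begin{equation}\label{interior}
\text{there is }d_0\in(m,1)\text{ with }0<\tau_\delta(\sqrt{d_0})<1 .
\end{equation}

\subsection{Theorem \ref{thm:dense}}

Rescale $y$ so that $R=1$, and put $\bar V=p(\sigma^2/n+1/N)$. Then $\bar V\to0$, and $V\asymp\bar V$ by (\ref{interior}).

Perturb an admissible pair $(\theta_0,\Sigma)$ by $(f,E)$, and let $\eta=\|f\|+\|E\|$. The quantities $rw_r$ and $H_r$ are built from products and inverses of uniformly well-conditioned matrices, and $\|\theta_0\|\asymp1$. For $\eta\le c$, their first two derivatives in $(r,f,E)$ are therefore bounded independently of $p$. At fixed $r$, the change in $rw_r=\theta_0-(1-r)G_r\theta_0$ is
\begin{equation}\label{lin}
rG_r\Sigma f+r(1-r)G_rEu_r+O(\eta^2).
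\end{equation}

\begin{proof}[Proof of the upper bound]
Let $\theta_0+f$ be the least squares estimate, and let $\Sigma+E$ be the sample second-moment matrix of all $N$ covariates. Given the covariates, $f$ has mean zero. Standard Gaussian and Wishart moment calculations give, for fixed $u$,
\[
\E ff^\top=\frac{\sigma^2\Sigma^{-1}}{n-p-1},\qquad
\E\,Euu^\top E=\frac{\|u\|_\Sigma^2\Sigma+\Sigma uu^\top\Sigma}{N},\qquad \E\eta^4\le C\bar V^2 .
\]
Write $r=r^*$ and $h=H_r$. Let $\Lambda$ be the differential of $H_r$ in the direction $(f,E)$. Since $H_r^2=\theta_0^\top G_r\Sigma^2G_r\theta_0/\theta_0^\top G_r\Sigma G_r\theta_0$, $\Lambda$ is a sum of boundedly many terms $z^\top f$ and $z^\top Ez'$ with bounded nonrandom vectors $z,z'$. Hence $\E\Lambda^2\le C\bar V/p$.

On $\{\eta\le c\}$, apply (\ref{slope}) to the perturbed pair. Its fixed point differs from $r$ by $O(|\Lambda|+\eta^2)$. So the plug-in estimator satisfies
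\[
\wh\theta-\theta^*=rG_r\Sigma f+r(1-r)G_rEu_r+O(|\Lambda|+\eta^2).
\]
This also holds on $\{\eta>c\}$, because $\|\wh\theta\|\le\|\theta_0+f\|\le1+\eta$. The remainder has second moment $o(\bar V)$. The main term has second moment
\[
r^2\tr(G_r^2\Sigma)\left\{\frac{\sigma^2}{n-p-1}+\frac{(1-r)^2\|u_r\|_\Sigma^2}{N}\right\}+O(1/N).
\]
Now $\tr(G_r^2\Sigma)\le p\max_{d\in[m,1]}d/(1-r+rd)^2$. Also
\[
(1-r+rh^2)\|u_r\|_\Sigma^2=\theta_0^\top w_r\le\|w_r\|=h\|u_r\|_\Sigma,
\]
so $\|u_r\|_\Sigma\le h/(1-r+rh^2)$. The risk is at most $V+o(\bar V)$, uniformly over the class.
\end{proof}

\begin{proof}[Proof of the lower bound]
Fix $d,h^2\in(m,1)$, $b\in(1/2,1)$ and $L>0$. Put $r=\tau_\delta(h)$ and $q(t)=1-r+rt$. Draw independent vectors $\beta\sim N(0,L\sigma^2I_{p-1}/n)$ and $\xi\sim N(0,LI_{p-1}/N)$. Let $\theta_0=(b,\beta)$, and let $\Sigma$ be the covariance, given $\xi$, of
\[
x=(x_1,\ x_1\xi+\sqrt d\,Z),\qquad x_1\sim N(0,h^2),\quad Z\sim N(0,I_{p-1})\ \text{independent}.
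\]
The event $\mathcal G=\{\|\beta\|^2+\|\xi\|^2\le2L\bar V\}$ has probability tending to one, since $p\to\infty$. On $\mathcal G$ the parameter is admissible for large $n$.

Expand around the pair $(be_1,\operatorname{diag}(h^2,dI))$, for which $H_t=h$ for all $t$. On $\mathcal G$ we have $r^*=r+O(\bar V^{1/2})$. By (\ref{lin}) at $r^*$, the last $p-1$ coordinates of $\theta^*$ equal $\phi+O(\bar V)$, where
\[
\phi=\frac{rd}{q(d)}\,\beta+\frac{r(1-r)bh^2}{q(d)q(h^2)}\,\xi .
\]
Let $X_{-1}$ be the labeled design without its first column. Given the data, $\beta$ and $\xi$ are independent Gaussian vectors with covariances
\[
\sigma^2(X_{-1}^\top X_{-1}+nI/L)^{-1}\qquad\text{and}\qquad\Big(\sum_{i\le N}x_{i1}^2/d+N/L\Big)^{-1}I .
\]
By Jensen's inequality, the Bayes risk for $\phi$ is at least
\[
V'=\frac{(p-1)r^2}{q(d)^2}\left\{\frac{d^2\sigma^2}{n(d+h^2L/N+1/L)}+\frac{(1-r)^2b^2h^4}{q(h^2)^2N(h^2/d+1/L)}\right\}.
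\]
Take any estimator of $\theta^*$, with maximal risk $\mathcal R$. Project its last $p-1$ coordinates onto a centered ball of radius $O(\bar V^{1/2})$ that contains $\phi$ on $\mathcal G$. This gives an estimator of $\phi$. The event $\mathcal G^c$ contributes $o(\bar V)$ to its risk, by Cauchy--Schwarz and $\E\|\phi\|^4=O(\bar V^2)$. Hence $\mathcal R^{1/2}\ge(V')^{1/2}-o(\bar V^{1/2})$.

It suffices to consider subsequences along which $p\sigma^2/(n\bar V)$ converges. Divide by $\bar V^{1/2}$ and pass to the limit. Then let $L\to\infty$ and $b\to1$, and take the supremum over $d$ and $h$. This gives $\liminf\mathcal R/V\ge1$.
\end{proof}

\subsection{Theorem \ref{thm:sparse}}

We use three standard facts.
\begin{itemize}
\item[(F)] Suppose that $W\ge2$ distributions have pairwise Kullback--Leibler divergences at most $(\log W)/8$, and that their targets are $2\eta$-separated. Then every estimator has error at least $\eta$ with probability at least $1/5$ under one of them. This follows from Fano's inequality for $W\ge3$ and from Pinsker's for $W=2$.
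\item[(V)] For $1\le k\le d$, there are at least $2\vee e^{ck\log(ed/k)}$ $k$-sparse unit vectors in $\mathbb R^d$ that are $1/2$-separated. For $k=d$ they can be taken in $\{\pm d^{-1/2}\}^d$. These are the Varshamov--Gilbert bounds \cite[Lemmas 4.7 and 4.10]{Mas}.
\item[(S)] The least singular value of an $\ell\times k$ standard Gaussian matrix, $2\le k\le\ell$, is at most $t\sqrt\ell$ with probability at most $\{e\ell t/(\ell-k+1)\}^{\ell-k+1}$. This bound is due to Chen and Dongarra; see \cite[Proposition A.3]{HMT}.
\end{itemize}

\begin{proof}[Proof of the upper bound]
Recall that $\wh\theta=v$ for $\delta\le\delta_-$ and $\wh\theta=0$ for $\delta\ge\delta_+$. By Theorem \ref{thm:upper}, it suffices to find a pilot with $\E\|v-\theta_0\|^2\le C\psi^2$.

Let $X$ be the design of the $\ell=\lfloor n/2\rfloor$ pilot observations, and let $k=2s\wedge p$. The assumption on $n$ gives $\ell\ge6$, $k\le\ell/2$ and $\binom pk\le e^{\ell/2}$. Let $\phi$ be the minimum, over $|A|=k$, of the least singular value of $X_A\Sigma_{AA}^{-1/2}/\sqrt\ell$. By (S) and a union bound, $\mathbb P(\phi\le t)\le(2e^2t)^{\ell/2}$. Hence $\E\phi^{-2}\le C$.

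Let $\widetilde v$ minimize the residual sum of squares over $s$-sparse vectors, and let $\Pi_A$ project onto the column space of $X_A$. Comparing $\widetilde v$ with $\theta_0$ gives
\[
m\ell\phi^2\|\widetilde v-\theta_0\|^2\le\|X(\widetilde v-\theta_0)\|^2\le4\max_{|A|=k}\|\Pi_A\epsilon\|^2 .
\]
Given $X$, the right side has mean at most $C\sigma^2\{k+\log\binom pk\}\le C\sigma^2s\log(ep/s)$. The projection $v$ of $\widetilde v$ onto the ball of radius $R$ is therefore a suitable pilot.
\end{proof}

\begin{proof}[Proof of the lower bound]
\emph{The term $\psi^2$.} Let $\delta<\delta_+$ and $\sigma>0$. Take $\Sigma=I$, so that $\theta^*=\tau_\delta(1)\theta_0$ with $\tau_\delta(1)>0$. Let $\theta_0=c\psi\omega$, where $\omega$ ranges over the $s$-sparse packing in (V). The divergences are at most $2nc^2\psi^2/\sigma^2\le2c^2s\log(ep/s)$. For small $c$, (F) gives a lower bound of order $\psi^2$.

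\emph{The term $R^2\rho$.} Let $\delta\in(\delta_-,\delta_+)$, and take $d_0$ from (\ref{interior}). Put
\[
K=\lfloor k_*\wedge(p/2)\rfloor\ge k_*/4,\qquad s'=s\wedge K,\qquad \kappa=c\sqrt{K/N}\le c .
\]
Let $z$ be the unit vector whose first $s'$ entries equal $1/\sqrt{s'}$. Let $\omega$ range over the packing of $\{\pm K^{-1/2}\}^K$ in (V), placed on coordinates $s'+1,\dots,s'+K$. Set
\[
\theta_0=Rz,\qquad \Sigma_\omega=d_0I+\kappa(z\omega^\top+\omega z^\top).
\]
The eigenvalues of $\Sigma_\omega$ lie in $[d_0-\kappa,d_0+\kappa]$, so $\Sigma_\omega\in\mathcal S$ for small $c$. In the bandable case, $K^{2\alpha+2}\le s'N$ by the definition of $k_*$. The off-diagonal entries of any column then have absolute sum at most
\[
\kappa\sqrt{K/s'}=cK/\sqrt{s'N}\le cK^{-\alpha},
\]
and entries with $|i-j|\ge2K$ vanish. Thus $\Sigma_\omega\in\F$ once $c\le2^{-\alpha}M$.

The pairs $(\theta_0,\Sigma_\omega)$ are orthogonally equivalent, so they share the same $r=r^*$. For small $c$, Proposition \ref{prop:fixed} and (\ref{interior}) show that $r(1-r)$ is bounded away from zero. Let $q=1-r+rd_0$. Inverting a $2\times2$ matrix on the span of $z$ and $\omega$ gives
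\[
\theta^*_\omega=Rz-R(1-r)\frac{qz-r\kappa\omega}{q^2-r^2\kappa^2}.
\]
These targets are separated by at least $Rr(1-r)\kappa/2$.

The law of $y$ given $x$ does not depend on $\omega$. So the divergence between two data distributions is at most the symmetrized divergence of the covariates,
\[
\frac N2\tr\{\Sigma_\omega^{-1}(\Sigma_\omega-\Sigma_{\omega'})\Sigma_{\omega'}^{-1}(\Sigma_\omega-\Sigma_{\omega'})\}\le\frac{4N\kappa^2}{m^2}=\frac{4c^2K}{m^2}.
\]
For small $c$, (F) gives a lower bound of order $R^2\kappa^2\asymp R^2\rho$. The larger of the two lower bounds is at least half their sum.
\end{proof}

\section{Proofs for Sections \ref{sec:est} and \ref{sec:prop}}\label{app:est}

\subsection{Proposition \ref{prop:product}}

The following lemma is a version, for correlated noise, of the oracle inequality in \cite{BM}.

\begin{lemma}\label{lem:select}
Let $Y=\mu+\nu\xi$ have dimension at most $6k$, where $\nu>0$ and $\xi\sim N(0,\Gamma)$ with $\Gamma\preceq I$. Let $\wh A$ maximize $\|Y_A\|^2-48\nu^2\pi_k(|A|)$. For every fixed $A$,
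\[
\E\|Y_{\wh A}-\mu\|^2\le3\|\mu_{A^c}\|^2+\nu^2\{176\pi_k(|A|)+1/k\}.
\]
\end{lemma}

\begin{proof}
Take $\nu=1$, and write $D=6k$ and $\pi(A)=\pi_k(|A|)$. On $[0,D]$ the function $\pi_k$ is increasing and concave, hence subadditive. Let $W=\max_A\{\|\xi_A\|^2-16\pi(A)\}\ge0$. We have $t_+\le4e^{t/4}$, $\E e^{\|\xi_A\|^2/4}\le2^{|A|/2}\le e^{\pi(A)}$ and $\binom Dj\le e^{\pi_k(j)}$. Therefore
\[
\E W\le4\sum_{j=1}^De^{-2\pi_k(j)}\le4D(eD)^{-2}\le1/D.
\]
Comparing $\wh A$ with $\wh A\cup A$ gives $\|Y_{A\setminus\wh A}\|^2\le48\pi(A)$. Hence
\[
\|\mu_{\wh A^c}\|^2\le\|\mu_{A^c}\|^2+96\pi(A)+2\|\xi_A\|^2\le\|\mu_{A^c}\|^2+128\pi(A)+2W.
\]
Comparing $\wh A$ with $A$ gives
\[
48\pi(\wh A)\le48\pi(A)+\|Y_{\wh A\setminus A}\|^2\le48\pi(A)+2\|\mu_{A^c}\|^2+32\pi(\wh A)+2W.
\]
It follows that $\|\xi_{\wh A}\|^2\le16\pi(\wh A)+W\le48\pi(A)+2\|\mu_{A^c}\|^2+3W$. Add the two bounds, using $\|Y_{\wh A}-\mu\|^2=\|\mu_{\wh A^c}\|^2+\|\xi_{\wh A}\|^2$.
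\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:product}]
Fix a rectangle of level $k$ and put $\mu=\Sigma_{TI}z_I$. If $z_I=0$, then $Y=\mu=0$. Otherwise, Gaussian conditioning shows that, given $g$,
\[
Y\sim N(\zeta\mu,\nu^2\Gamma),\qquad \Gamma\preceq\Sigma_{TT}\preceq I,\qquad \zeta=\frac{\|g\|^2}{\ell\,z_I^\top\Sigma_{II}z_I}\sim\frac{\chi^2_\ell}{\ell}.
\]
Here $\E\zeta^2\le3$, $\E(\zeta-1)^2=2/\ell$ and $\E\nu^2\le\|z_I\|^2/\ell$. Also $\|\mu\|^2\le\|\mu_{A^c}\|^2+\pi_k(|A|)\|z_I\|^2$, since $\|\mu\|\le\|z_I\|$. Applying Lemma \ref{lem:select} conditionally on $g$, we get for every fixed $A\subseteq T$
\begin{equation}\label{block}
\E\|Y_{\wh A}-\mu\|^2\le C\|\mu_{A^c}\|^2+C\{\pi_k(|A|)+1/k\}\|z_I\|^2/\ell .
\end{equation}

Let $E_k$ be the sum of $Y_{\wh A}-\mu$ over the rectangles of level $k$. Each coordinate belongs to at most six of their sets $T$, so $\|E_k\|^2\le6\sum_I\|Y_{\wh A}-\mu\|^2$. Taking $A=T$ gives
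\begin{equation}\label{low}
\E\|E_k\|^2\le Ck\|z\|^2/\ell .
\end{equation}
Levels $k\ge p$ are empty. Minkowski's inequality over the dyadic levels proves the claim for $\mathcal S$.

Now let $\Sigma\in\F$ and $k>K$, and put $\lambda=K/k$. Every $(i,j)\in T\times I$ has $|i-j|>k$. So the absolute row and column sums of $\Sigma_{TI}$, and hence its $\ell_1$ and $\ell_2$ operator norms, are at most $Mk^{-\alpha}$.

Let $A$ index the $\lfloor K\lambda^\alpha\rfloor\wedge|T|$ entries of $\Sigma_{TI}z'_I$ that are largest in absolute value. Removing the $j$ largest entries of a vector $w$ leaves squared norm at most $\|w\|_1^2/(j+1)$. Therefore
\[
\|\mu_{A^c}\|^2\le2M^2k^{-2\alpha}\left\{\frac{\|z'_I\|_1^2}{K\lambda^\alpha}+\|z_I-z'_I\|^2\right\},\qquad
\pi_k(|A|)\le K\lambda^\alpha\log(6e\lambda^{-1-\alpha}).
\]
Sum (\ref{block}) over $I$, using $\sum_I\|z'_I\|_1^2\le\|z'\|_1^2$ and $1/k\le K\lambda$. This gives
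\[
\E\|E_k\|^2\le C\{\lambda^\alpha\log(e/\lambda)+\lambda\}\left\{\frac K\ell\|z\|^2+K^{-2\alpha-1}\|z'\|_1^2+K^{-2\alpha}\|z-z'\|^2\right\}.
\]
The square roots of the factors $\lambda^\alpha\log(e/\lambda)+\lambda$ have a bounded sum over dyadic $k>K$. Use (\ref{low}) for $k\le K$, and apply Minkowski's inequality again.
\end{proof}

\subsection{Theorem \ref{thm:upper}}

Put
\[
\Delta_0=\|v-\theta_0\|,\qquad \Delta=\sum_{j\ge0}\|\wh z_j-B^j\theta_0\|\ge\Delta_0 .
\]
The theorem follows from Lemma \ref{lem:iter} and from Lemma \ref{lem:stab}(a) with $t=0$.

\begin{lemma}\label{lem:iter}
In both settings of Theorem \ref{thm:upper}, $\E\Delta^2\le C\{\E\Delta_0^2+\rho\|\theta_0\|^2\}$.
\end{lemma}

\begin{proof}
Condition on $v$. Let $\varepsilon_j$ and $\eta_j$ be the $L^2$ norms of $\wh z_j-B^jv$ and of $\wh\Sigma_j[\wh z_j]-\Sigma\wh z_j$, and let $U=\sum_{j\le J}\varepsilon_j$. Both $\wh z_j$ and $B^jv$ lie in the ball of radius $\gamma^j\|v\|$, so $U\le2\|v\|/m$. Since projections are nonexpansive, $\varepsilon_{j+1}\le\gamma\varepsilon_j+\eta_j$ for $j<J$. As $\varepsilon_0=0$, this gives $mU\le\sum_{j<J}\eta_j$.

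Batch $j$ is independent of $\wh z_j$, so Proposition \ref{prop:product} applies with $z=\wh z_j$. For $j<J$ we have $\ell_j\ge N/(4(j+1)(j+2))$, and hence
\[
\sum_{j<J}\|\wh z_j\|/\sqrt{\ell_j}\le C\|v\|/\sqrt N.
\]
We use the proposition in three ways.
\begin{enumerate}
\item Its last assertion gives $U\le C\sqrt{p/N}\,\|v\|$.
\item The choice $z'=0$ and $K=N^{1/(2\alpha+1)}$ gives $U\le C\sqrt{K/N}\,\|v\|$.
\item The choice $z'=B^j\theta_0$, together with Proposition \ref{prop:powers}, gives
\[
mU\le C\big\{\sqrt{K/N}\,\|v\|+K^{-\alpha-1/2}\sqrt s\,\|\theta_0\|+K^{-\alpha}(U+\Delta_0)\big\}.
\]
Take $K=K_0(sN)^{1/(2\alpha+2)}$, with the constant $K_0\ge1$ so large that $CK_0^{-\alpha}\le m/2$. Then $U\le C\{\sqrt{K/N}(\|v\|+\|\theta_0\|)+\Delta_0\}$.
\end{enumerate}
Taking the best available bound, we obtain $U\le C\{\sqrt\rho(\|v\|+\|\theta_0\|)+\Delta_0\}$ in both settings. Finally,
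\[
\Delta\le\sum_{j\le J}\|\wh z_j-B^jv\|+\gamma^J\|v\|/m+\Delta_0/m,
\]
and $\gamma^J\le C/\sqrt N$ because $(J+2)^2>N/2$. The lemma follows from $1/N\le\rho\le1$ and $\|v\|\le\|\theta_0\|+\Delta_0$.
\end{proof}

\begin{lemma}\label{lem:stab}
For $t\in[0,1]$, put $r=\wh r\wedge(1-t)$, $\theta=r\wh w_r$ and $D=\Delta+t\|\theta_0\|$. The following hold with constants that depend only on $m$.
\begin{itemize}
\item[(a)] For all $\delta\ge0$, $\|\theta-\theta^*\|\le CD$.
\item[(b)] If $\delta\le\delta_+$ and $t=0$, then $\mathcal E(\theta)\le C\{\Delta^2+\Delta_0\|\theta_0\|\}$.
\item[(c)] If $c_0\le\delta\le\delta_+$ and $r<1$, then $\mathcal E(\theta)\le C\{D^2+\Delta_0^2/(1-r)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
For every $r'\in[0,1]$ we have $\|\wh u_{r'}-u_{r'}\|\le\Delta$, $\|\wh w_{r'}-w_{r'}\|\le2\Delta$ and $\|w_{r'}\|\le\|\theta_0\|$. If $\Delta\ge c\|\theta_0\|$, then $\theta$, $\theta^*$ and $\theta_0$ all have norm at most $C\Delta$, and every claim follows. By homogeneity we may therefore assume that $\|\theta_0\|=1$ and $\Delta<c$, for a small constant $c$.

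\emph{Part (a).} We have $\|u_{r'}\|\le1/m$, $\|u_{r'}\|_\Sigma^2\ge m$ and $\|w_{r'}\|\ge m$. The functions $u_{r'},w_{r'},H_{r'}$ are $C$-Lipschitz in $r'$. For small $c$, the maximum in the definition of $\wh H_{r'}$ equals $\wh u_{r'}^\top\wh w_{r'}$, and $\sup_{r'}|\wh H_{r'}-H_{r'}|\le C\Delta$. By (\ref{slope}),
\[
|\wh r-r^*|\le|\tau_\delta(\wh H_{\wh r})-\tau_\delta(H_{\wh r})|\le C\Delta .
\]
Write $u,w,H$ for the values at $r^*$. Since $|r-\wh r|\le t$, we obtain
\begin{equation}\label{close}
|\wh H_{\wh r}-H|\le C\Delta,\qquad \|\wh u_r-u\|+\|\wh w_r-w\|+\|\theta-\theta^*\|\le CD.
\end{equation}

\emph{Parts (b) and (c).} Use the affine minorants (\ref{minor}). The quadratic function $\Phi(\bar a(\cdot),\bar b(\cdot))$ has bounded Hessian. At $\theta^*$ it equals $R_0$ and has gradient (\ref{grad}). Since $\Phi$ is Lipschitz on bounded sets,
\begin{equation}\label{decomp}
\mathcal E(\theta)\le2g_*w^\top(\theta-\theta^*)+CD^2+C(a-\bar a)(\theta)+C(b-\bar b)(\theta).
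\end{equation}
In any inner product space, for $z\neq0$,
\begin{equation}\label{gap}
\|z'\|-\langle z',z\rangle/\|z\|\le\|z'-z\|^2/(2\|z\|).
\end{equation}
With $z'=\wh w_r$ and $z=w$, this gives $(b-\bar b)(\theta)\le CD^2$.

Next, $(a-\bar a)(\theta)=\varphi(\theta_0-\theta)$, where $\varphi(z)=\|z\|_\Sigma-z^\top\Sigma u/\|u\|_\Sigma$ and
\[
\theta_0-\theta=(1-r)\wh u_r+(\theta_0-v).
\]
The function $\varphi$ is sublinear, $\varphi(z)\le2\|z\|$, and $\varphi(\wh u_r)\le CD^2$ by (\ref{gap}). Hence $(a-\bar a)(\theta)\le CD^2+2\Delta_0$. If $r<1$, we can instead apply (\ref{gap}) in the $\Sigma$ inner product with $z=(1-r)u$. This gives $(a-\bar a)(\theta)\le C\{D^2+\Delta_0^2/(1-r)\}$.

It remains to bound the linear term of (\ref{decomp}) in the two cases (\ref{cases}).

In case (I), if $\wh r=0$, then $\theta=\theta^*=0$. Otherwise $P(\wh H_{\wh r})>0>P(H)$. Then $|g_*|\le C\Delta$ by (\ref{close}), and the linear term is at most $CD^2$.

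Case (II) requires $\delta<c_0$, so it arises only in (b), where $t=0$. If $\wh r=1$, then $\theta-\theta^*=v-\theta_0$, and the linear term is at most $C\Delta_0$. Otherwise $Q(\wh H_{\wh r})>0>Q(H)$, and again $|g_*|\le C\Delta$.
\end{proof}

\subsection{Theorem \ref{thm:excess}}

\begin{proof}[Proof of the upper bounds]
Use the pilot from the proof of Theorem \ref{thm:sparse}. Then $\E\Delta_0^2\le C\psi^2$ and, by Lemma \ref{lem:iter}, $\E\Delta^2\le C(\psi^2+R^2\rho)$. Note that $\psi^2\le R^{2/3}\psi^{4/3}\le R\psi$.

For $\delta\le\delta_-$ we have $\wh\theta=v$ and $\theta^*=\theta_0$. The formula for $R_0$ gives $\mathcal E(v)\le C(\Delta_0^2+R\Delta_0)$.

For $\delta_-<\delta<c_0$, apply Lemma \ref{lem:stab}(b). For $c_0<\delta<\delta_+$, apply part (c) with $t=0$, noting that $\wh r\le\tau_\delta(1)<1$.

For $\delta=c_0$ and $\psi>0$, apply part (c) with $t=(\psi/R)^{2/3}$. It gives
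\[
\E\,\mathcal E(\theta)\le C(\psi^2+R^2\rho+t^2R^2+\psi^2/t)\le C(R^{2/3}\psi^{4/3}+R^2\rho).
\]
If $\psi=0$, part (b) gives the same bound.
\end{proof}

\begin{proof}[Proof of the lower bounds]
By (\ref{strong}), the lower bounds of Theorem \ref{thm:sparse} also hold for $\mathcal E$. It remains to obtain the two slower terms.

Let $0<\delta\le c_0$ and $\sigma>0$. Take $\Sigma=I$, so that $\theta^*=\theta_0$. Let $\theta_0=(\sqrt{R^2-c^2\psi^2},\,c\psi\omega)$, where $\omega$ ranges over the $(s-1)$-sparse packing of $\mathbb R^{p-1}$ in (V). Each $\theta_0$ lies in $\Theta_s$ and has norm $R$. The log-cardinality is at least a constant times $s\log(ep/s)$, and the divergences are at most $2c^2s\log(ep/s)$. By (F), every estimator of $\theta_0$ has error at least $c\psi/4$ with probability at least $1/5$ at some point of this family.

For any $\theta$, with $a=\|\theta-\theta_0\|$ and $b=\|\theta\|$,
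\begin{equation}\label{ident}
\mathcal E(\theta)=(1-\delta^2)a^2+2\delta(c_0-\delta)ab+\delta^2\{(a+b)^2-R^2\}.
\end{equation}
All three terms are nonnegative. If $\delta<c_0$, then $\mathcal E(\theta)\ge ca(a+b)\ge cRa$. This gives the bound $cR\psi$.

Now let $\delta=c_0$. Let $\widetilde\theta$ be a point nearest to $\theta$ on the sphere of radius $R$, and put $d=\|\widetilde\theta-\theta_0\|\le2R$. We claim that $\mathcal E(\theta)\ge cR^{2/3}d^{4/3}$. This is clear if $a=0$ or $a\ge R/2$. Otherwise $b\ge R/2$, and the law of cosines gives
\[
(a+b-R)(a-b+R)=bd^2/R.
\]
Since $0\le a-b+R\le2a$, we get $(a+b)^2-R^2\ge2R(a+b-R)\ge bd^2/a$. By (\ref{ident}) and the arithmetic--geometric mean inequality,
\[
\mathcal E(\theta)\ge c(a^2+Rd^2/a)\ge c(Rd^2)^{2/3}.
\]
This proves the claim. Applying the testing bound to the estimator $\widetilde\theta$ gives $cR^{2/3}\psi^{4/3}$.
\end{proof}

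\end{document}
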